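# A Short Proof of the Fukuda–Kojima Convex Hull Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** Convex relaxations of the Bilinear Matrix Inequality Eigenvalue Problem approximate the set of points $(x,y,xy^T)$, where $x\in\mathbb R^n$ and $y\in\mathbb R^m$ range over full-dimensional boxes. Fukuda and Kojima (1999) described the convex hull of this set for $\min\{n,m\}=2$ by means of the theory of cut polytopes. The elementary proofs known from the study of Bell inequalities rest on the completion of tables of joint probabilities.

This article proves the same theorem by splitting a square into its two diagonals. The proof takes one maximum and adds two intervals. It uses no external theorem, and it writes each point of the relaxation explicitly as a convex combination of at most four points of the set.

**Keywords:** Bilinear Matrix Inequality, Convex Relaxation, Correlation Polytope, Fine's Theorem.

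## 1 Introduction

*Bilinear Matrix Inequalities* (BMIs) model many design problems of robust control, and global methods for them depend on good convex relaxations of products of variables. This paper gives a short proof that one such relaxation is the convex hull when one of the two groups of variables has two members.

We first describe the setting. Given symmetric matrices $B_{ij}$ of a common order, the *BMI Eigenvalue Problem* (BMIEP) can be written as

$$
\left\{\begin{array}{ll}\min&\lambda\\ \text{s.t.}&\lambda I-B_{00}-\sum_i x_iB_{i0}-\sum_j y_jB_{0j}-\sum_{i,j}w_{ij}B_{ij}\succeq 0,\\ &(x,y,W)\in\mathcal F_W,\end{array}\right. \tag{1}
$$

where

$$
\begin{aligned}
\mathcal F_W&=\{(x,y,xy^T):(x,y)\in\mathcal H\},\\
\mathcal H&=\{(x,y)\in\mathbb R^n\times\mathbb R^m:\ \underline x\le x\le\overline x,\ \ \underline y\le y\le\overline y\}.
\end{aligned}\tag{2}
$$

We assume throughout that $\mathcal H$ is full-dimensional, *i.e.*, $\underline x_i<\overline x_i$ and $\underline y_j<\overline y_j$ for all $i,j$. Fukuda and Kojima [8] introduced a polytope $\widetilde{\mathcal E}_W\supseteq\mathcal F_W$ as a source of cutting planes for (1). Their main theorem states that it is the convex hull of $\mathcal F_W$ when $\min\{n,m\}=2$.

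Several routes to this result are known. The proof in [8] identifies the convex hull with the correlation polytope of the graph $K_{2,m}$. It then applies the excluded-minor characterization and the facet description of metric polytopes found in Deza and Laurent [6], which go back to Barahona and Mahjoub [3]; see also Padberg [11].

The same polytope appears in physics, where the cuts of [8] are the inequalities of Clauser, Horne, Shimony and Holt (CHSH) [4]. Fine [7] proved their sufficiency for $n=m=2$ by constructing a joint probability distribution. Collins and Gisin [5] extended his construction to all $m$, and Śliwa [13] reduced the general case to Fine's theorem by counting vertices on a facet. Pironio [12] obtained a more general result through Fourier–Motzkin elimination. Halliwell [9] gave two simple proofs for $n=m=2$ when $(x,y)$ is the center of $\mathcal H$.

More recently, Steffinlongo and Renner [14] treated arbitrary $n$ by fixing weights on the vertices of the $x$-box. Each column of the data must then lie in a zonotope, and membership becomes a linear program in the weights.

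Our proof borrows three ideas. From Fine comes the plan of choosing weights on the square first and treating each $y_j$ afterwards. The coordinates $(x_1\pm x_2)/2$ are classical for the CHSH inequality, and Wu, Badziąg and Żukowski [15] split the square into its diagonals to find facets of polytopes that record only the products. Dividing a point between two convex sets is the basic device of disjunctive programming [2]. Our contribution is the treatment of the linear terms. We read the standard bounds on $w_{ij}$ as an interval for $y_j$, and observe that this interval is the sum of the corresponding intervals for the two diagonals.

Section 2 defines the relaxations and states the theorems. Section 3 describes the decomposition and compares it with earlier proofs, and Section 4 concludes. Complete proofs are in the Appendix.

### 1.1 Notation

| Symbol | Meaning |
|---|---|
| $[\mathcal A]$ | convex hull of $\mathcal A$ |
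| $\mathcal A+\mathcal B$ | $\{a+b:a\in\mathcal A,\ b\in\mathcal B\}$ |
| $A\succeq0$ | $A$ is positive semidefinite |
| $i,k$ | indices in $\{1,\dots,n\}$ |
| $j,l$ | indices in $\{1,\dots,m\}$ |
| $d_1,\ d_2$ | the vectors $(1,1)^T$ and $(1,-1)^T$ |
| $\pm$ | either sign, the same throughout a formula |

## 2 Preliminaries

### 2.1 Convex Relaxations of the BMIEP

The standard relaxation $\widetilde{\mathcal F}_W$ of $\mathcal F_W$ is defined by the inequalities of McCormick [10] and Al-Khayyal and Falk [1], imposed for all $i,j$:

$$
\begin{aligned}
w_{ij}&\le x_i\overline y_j+\underline x_iy_j-\underline x_i\overline y_j,&\quad w_{ij}&\ge x_i\underline y_j+\underline x_iy_j-\underline x_i\underline y_j,\\
w_{ij}&\le x_i\underline y_j+\overline x_iy_j-\overline x_i\underline y_j,&\quad w_{ij}&\ge x_i\overline y_j+\overline x_iy_j-\overline x_i\overline y_j.
\end{aligned}\tag{3}
$$

**Theorem 2.1** [8, Theorem 2.2] *If $\mathcal H$ is full-dimensional and $\min\{n,m\}=1$, then $\widetilde{\mathcal F}_W=[\mathcal F_W]$.*

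For $n,m\ge2$, the relaxation of Fukuda and Kojima is

$$
\widetilde{\mathcal E}_W=\{(x,y,W)\in\widetilde{\mathcal F}_W:\ a_{ikjl}\le e_{ikjl}\le b_{ikjl}\ \text{ for all } i\ne k,\ j\ne l\},\tag{4}
$$

where, with $\Delta_i=\overline x_i-\underline x_i$ and $\Gamma_j=\overline y_j-\underline y_j$,

$$
\begin{aligned}
a_{ikjl}&=(\overline y_j\underline y_l\overline x_i-\underline y_j\overline y_l\underline x_i)\Delta_k+(\overline y_j\overline y_l\underline x_k-\underline y_j\underline y_l\overline x_k)\Delta_i,\\
b_{ikjl}&=(\overline y_j\underline y_l\underline x_i-\underline y_j\overline y_l\overline x_i)\Delta_k+(\overline y_j\overline y_l\overline x_k-\underline y_j\underline y_l\underline x_k)\Delta_i,\\
e_{ikjl}&=(\overline y_j\underline y_l-\underline y_j\overline y_l)\Delta_kx_i+(\overline y_j\overline y_l-\underline y_j\underline y_l)\Delta_ix_k\\
&\quad+(\overline x_i\underline x_k-\underline x_i\overline x_k)\Gamma_ly_j+(\overline x_i\overline x_k-\underline x_i\underline x_k)\Gamma_jy_l\\
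&\quad+\Delta_k\Gamma_lw_{ij}-\Delta_k\Gamma_jw_{il}-\Delta_i\Gamma_lw_{kj}-\Delta_i\Gamma_jw_{kl}.
\end{aligned}
$$

The first assertion below is the main theorem of [8], numbered 2.5 there. The second comes with our proof.

**Theorem 2.2** *If $\mathcal H$ is full-dimensional and $\min\{n,m\}=2$, then $\widetilde{\mathcal E}_W=[\mathcal F_W]$. Moreover, every point of $\widetilde{\mathcal E}_W$ is then a convex combination of at most four points of $\mathcal F_W$.*

**Remark 2.3** *Full dimension is implicit in [8], whose proof divides by $\Delta_i$ and $\Gamma_j$. It cannot simply be omitted: for $\mathcal H=\{0\}$, conditions (3) and (4) say only that $W=0$.*

### 2.2 Centered Form of the Inequalities

A routine rescaling removes the bounds from these formulas.

**Lemma 2.4** *For full-dimensional $\mathcal H$, there is an affine bijection that takes $\mathcal F_W$ to the corresponding set for $[-1,1]^n\times[-1,1]^m$, takes (3) to*

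$$
|x_i+w_{ij}|-1\ \le\ y_j\ \le\ 1-|x_i-w_{ij}|,\tag{5}
$$

*and takes the additional inequalities in (4) to*

$$
|w_{ij}-w_{il}-w_{kj}-w_{kl}|\le2\qquad(i\ne k,\ j\ne l).\tag{6}
$$

## 3 A Decomposition Algorithm

### 3.1 Description of the Algorithm

Let $n=2$ and work in centered form. The square $[-1,1]^2$ is the convex hull of its diagonals, which have endpoints $\pm d_1$ and $\pm d_2$. Both $x$ and $W$ split uniquely along $d_1$ and $d_2$. It remains to give each diagonal a weight $t_i$ and a share $z_i\in\mathbb R^m$ of the vector $y$.

**Algorithm 3.1:** `Diagonal Splitting`

0. Let $(x,y,W)$ satisfy (5) and (6). Write $x=u_1d_1+u_2d_2$ and $W=d_1v_1^T+d_2v_2^T$.
1. Set $t_1=\max\{|u_1|,|v_{11}|,\dots,|v_{1m}|\}$ and $t_2=1-t_1$.
2. Set $z_{1j}=\max\{|u_1+v_{1j}|-t_1,\ \ y_j-t_2+|u_2-v_{2j}|\}$ for each $j$, and $z_2=y-z_1$.
3. For $i=1,2$ and both signs, return the point $\left(\pm d_i,\ \dfrac{z_i\pm v_i}{t_i\pm u_i}\right)\in\mathcal H$ with weight $\dfrac{t_i\pm u_i}{2}$, unless this weight is zero.

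The algorithm uses $\mathcal O(m)$ arithmetic operations and comparisons. Its lines 1–3 are justified by steps (i)–(iii) of the proof of Theorem 2.2.

### 3.2 Comparison with Previous Proofs

Table 1 lists what each proof requires after normalization.

Table 1: Proofs for $n=2$

| Proof | Cases | Main ingredients |
|---|---|---|
| Fukuda–Kojima [8] | all $m$ | reduction to 0-1 points, excluded-minor theorem, facets of metric polytopes |
| Fine [7], Collins–Gisin [5] | $m=2$ in [7], all $m$ in [5] | two nested minima, sign checks on probability tables, gluing of distributions |
| Śliwa [13] | all $m$ | vertex count on facets, Fine's theorem |
| Pironio [12] | all $m$, and more outcomes | gluing, Fourier–Motzkin elimination, removal of redundant inequalities |
| Halliwell [9] | $m=2$, $x=y=0$ | a geometric model, or elimination |
| this paper | all $m$ | one maximum, a sum of two intervals |

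The closest proof, and the simplest we know that covers all cases, is Fine's construction as given in [5]. It chooses one probability as a minimum of $2m+2$ expressions and, for each $j$, another as a minimum of four. A table of four probabilities and, for each $j$, a table of eight must then be checked to be nonnegative. The final gluing could be skipped in our continuous setting, but these checks could not. Halliwell's treatment of the second table [9, Section IV] compares sixteen pairs of bounds.

Our unknowns $t_1$ and $z_{1j}$ are affinely equivalent to Fine's. The saving comes from grouping the constraints by diagonals. Each diagonal contributes one interval, and the weights cancel when the two intervals are added. The resulting condition is exactly (5), so no bounds remain to be compared.

## 4 Concluding Remarks

For full-dimensional boxes with $\min\{n,m\}=2$, the exactness of the Fukuda–Kojima relaxation follows from one identity for absolute values and the addition of intervals. The geometric reason is that a square is also a cross-polytope, and the same argument handles cross-polytopes of every dimension (Remark A.1). A cube of dimension three is not a cross-polytope, and the relaxation is known not to be exact when $\min\{n,m\}=3$ [8, Remark A.10].

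## A Appendix

We check the rescaling first, and then prove the theorems.

**Proof of Lemma 2.4:** Write the range of $x_i$ as $[p_i-r_i,\,p_i+r_i]$ and that of $y_j$ as $[q_j-s_j,\,q_j+s_j]$. Define the affine bijection

$$
x_i'=\frac{x_i-p_i}{r_i},\qquad y_j'=\frac{y_j-q_j}{s_j},\qquad w_{ij}'=\frac{w_{ij}-q_jx_i-p_iy_j+p_iq_j}{r_is_j}.
$$

It acts on $\mathcal F_W$ as claimed, because $w'_{ij}-x'_iy'_j=(w_{ij}-x_iy_j)/(r_is_j)$. The four slacks in (3) equal $r_is_j(1+\sigma x_i'+\tau y_j'+\sigma\tau w_{ij}')$ with $\sigma,\tau\in\{-1,1\}$. Solving for $y'_j$ gives (5).

For (4), substitute

$$
\overline y_j\underline y_l-\underline y_j\overline y_l=2(s_jq_l-q_js_l),\qquad \overline y_j\overline y_l-\underline y_j\underline y_l=2(s_jq_l+q_js_l),
$$

and the same identities for $x$. With $R=r_ir_ks_js_l>0$, this yields

$$
e_{ikjl}-\tfrac12(a_{ikjl}+b_{ikjl})=4R\,(w'_{ij}-w'_{il}-w'_{kj}-w'_{kl}).
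$$

Since $b_{ikjl}-a_{ikjl}=\Delta_i\Delta_k\Gamma_j\Gamma_l=16R$, we obtain (6). ∎

The main proof uses one identity for real numbers, in two equivalent forms:

$$
\max\{|\alpha+\beta|,|\alpha-\beta|\}=|\alpha|+|\beta|,\qquad |\alpha+\beta|+|\alpha-\beta|=2\max\{|\alpha|,|\beta|\}.\tag{7}
$$

**Proof of Theorem 2.2:** We work in centered form. A point of $\mathcal F_W$ satisfies (5) because $|x_i\pm x_iy_j|\le1\pm y_j$. It satisfies (6) because $|(x_i-x_k)y_j-(x_i+x_k)y_l|\le2$ by (7). As $\widetilde{\mathcal E}_W$ is convex, $[\mathcal F_W]\subseteq\widetilde{\mathcal E}_W$.

Conversely, let $(x,y,W)\in\widetilde{\mathcal E}_W$. The systems (3) and (6) are symmetric under $(x,y,W)\mapsto(y,x,W^T)$, so we may take $n=2$. Write

$$
x=u_1d_1+u_2d_2,\qquad W=d_1v_1^T+d_2v_2^T\qquad(u_i\in\mathbb R,\ v_i\in\mathbb R^m).
$$

By the first form of (7), the cases $i=1,2$ of (5) combine into

$$
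\sum_i|u_i+v_{ij}|-1\ \le\ y_j\ \le\ 1-\sum_i|u_i-v_{ij}|.\tag{8}
$$

Likewise (6), which reads $|v_{1l}\pm v_{2j}|\le1$, becomes

$$
|v_{1l}|+|v_{2j}|\le1\qquad(l\ne j).\tag{9}
$$

*(i) Split the weight.* Comparing the two ends of (8) and using (7), we get

$$
\max\{|u_1|,|v_{1j}|\}+\max\{|u_2|,|v_{2j}|\}\le1\qquad\text{for all } j.
$$

Together with (9), this says that any one of $|u_1|,|v_{11}|,\dots,|v_{1m}|$ plus any one of $|u_2|,|v_{21}|,\dots,|v_{2m}|$ is at most $1$. Let $t_1$ be the largest number in the first list, and let $t_2=1-t_1$. Then $t_i\ge\max\{|u_i|,|v_{ij}|\}$ for all $i,j$.

*(ii) Split $y$.* By (7) and the last inequality, the intervals

$$
Z_{ij}=\bigl[\,|u_i+v_{ij}|-t_i,\ \ t_i-|u_i-v_{ij}|\,\bigr]
$$

are nonempty. Since $t_1+t_2=1$, condition (8) says exactly that $y_j\in Z_{1j}+Z_{2j}$. Hence $y=z_1+z_2$ with $z_{ij}\in Z_{ij}$.

*(iii) Read off the points.* The condition $z_{ij}\in Z_{ij}$ consists of the same four linear inequalities as $|z_{ij}\pm v_{ij}|\le t_i\pm u_i$. Therefore $t_i\pm u_i\ge0$, and

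$$
z_i\pm v_i=(t_i\pm u_i)\,\eta_i^\pm\qquad\text{for some }\eta_i^\pm\in[-1,1]^m,
$$

where we take $\eta_i^\pm=0$ if $t_i\pm u_i=0$. It follows that

$$
\sum_i\sum_\pm\frac{t_i\pm u_i}{2}\,\Bigl(\pm d_i,\ \eta_i^\pm,\ \pm d_i(\eta_i^\pm)^T\Bigr)=\sum_i\bigl(u_id_i,\ z_i,\ d_iv_i^T\bigr)=(x,y,W).
$$

The four points on the left lie in $\mathcal F_W$, and their nonnegative weights sum to $t_1+t_2=1$. ∎

**Proof of Theorem 2.1:** We work in centered form and, by symmetry, take $n=1$. The validity of (5) was shown above. For the converse, apply step (iii) with the single index $i=1$, the scalar $1$ in place of $d_1$, and $t_1=1$, $u_1=x_1$, $v_1=W^T$, $z_1=y$. Its hypothesis $z_{1j}\in Z_{1j}$ is (5). ∎

**Remark A.1** *For all $n,m\ge1$, the convex hull of $\{(u,y,uy^T):\sum_{i=1}^n|u_i|\le1,\ y\in[-1,1]^m\}$ consists of the points $(u,y,V)$ that satisfy (8) and*

$$
\sum_{i=1}^n\max\{|u_i|,|v_{i1}|,\dots,|v_{im}|\}\le1.
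$$

*Indeed, these conditions are convex and hold on the given set. Conversely, choose numbers $t_i$ with sum $1$, each at least the $i$-th maximum. Steps (ii) and (iii) then apply with $n$ summands and with the unit vectors in place of the $d_i$.*
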